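# Beyond Transposition

Claude

*Autonomous unpublished manuscript*

## Size-Preserving Matrix Power Series Are Rational

**Abstract.** A program that multiplies by a matrix can be transposed at no asymptotic cost. This is the step that turns forward-mode automatic differentiation into reverse mode. What else can be done to such a program so cheaply?

We study this question of Radul et al. in exact real arithmetic, and prove a dichotomy for convergent power series in several matrices and their transposes. If the series is rational, then near the origin its value is described by a fixed number of copies of the input programs and their transposes, closed under one linear solve. Otherwise, for infinitely many $n$, there are $n\times n$ inputs with $O(n)$ nonzero entries for which every program for the result has size $\Omega(n\log n/\log\log n)$. The lower bound allows any depth, any real coefficients, unlimited precomputation, and linear solves. It covers the matrix exponential, logarithm, square root, and polar factor.

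The same bound holds, on inputs that have linear-size programs, for the Hadamard product, partial transposition, the triangular part, and the LU, Cholesky, and QR factors. All of these bounds follow from one theorem on the cost of applying a single matrix to many vectors. Whether solves can be eliminated with constant overhead remains open.

## 1 Introduction

Large matrices are often available only as code. A Jacobian produced by automatic differentiation (AD), a fast transform, and a product of sparse factors may each have $n^2$ nonzero entries, yet act on a vector in far fewer than $n^2$ steps. To compute with such a matrix without losing its structure, one has to transform the code.

Radul et al. [2023] organize reverse-mode AD around one such transformation. Their language Linear A separates the linear part of a computation from the non-linear part that supplies its coefficients, and every well-typed linear part can be transposed with essentially the same work. They observe that this makes transposition a single algorithm for all structured matrices at once. They then ask which other matrix operations admit a code transformation of the same kind.

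Sums and products do. So do inverses, if a program may contain a linear solve. Is there anything else? For example, does the exponential of a sparse matrix always have a linear-size program, given enough time to find one?

A negative answer has to exclude every possible program for the result. That program need not resemble its input, and its coefficients may be arbitrary functions of the input's coefficients. Counting parameters does not help, since the result depends on only $O(n)$ of them. The answer must therefore be a superlinear lower bound for linear circuits with no restriction on depth or coefficients.

We prove such bounds by reducing them to *batching*, the passage from a matrix $N$ to the block-diagonal matrix $I_R\otimes N$. We show that batching can be costly. We then show that each operation in question can be made to produce many copies of $N$ from an input that contains only one.

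Our contributions are the following.

- We bound program size from below by the dimension of a space spanned by products of minors (Section 4). The bound does not depend on depth and allows linear solves.
- We construct a matrix $N$ with a program of size $O(R^3)$ such that $I_R\otimes N$, which has $O(R^3)$ rows, needs size $\Omega(R^3\log R/\log\log R)$ (Section 5).
- We prove that a convergent power series in matrices and their transposes preserves the size of programs with solves, near the origin, exactly when it is rational. Every other such series already fails on sparse inputs (Section 6).
- We classify analytic entrywise functions and, for programs with solves, arbitrary functions of real eigenvalues on an infinite domain. We also rule out partial transposition, the triangular part, and the LU, Cholesky, and QR factors (Section 7).

All the lower bounds apply to Linear A itself. For that language, which has no solves, the power series we leave undecided are the rational ones that are not polynomials. Section 9 returns to them.

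## 2 Preliminaries

### 2.1 Power Series in Matrices

Fix $g\ge1$ and the alphabet $\mathcal A=\{X_1,\dots,X_g,X_1^T,\dots,X_g^T\}$. A *series* is a formal sum $f=\sum_u f_u\,u$ over words $u$ in $\mathcal A$, with real coefficients. It is *convergent* if $|f_u|\le K^{|u|+1}$ for some $K$.

Given $n\times n$ matrices $M=(M_1,\dots,M_g)$, let $M_y$ be the matrix named by the letter $y$, which is some $M_i$ or $M_i^T$. A convergent series defines an analytic function $f(M)$ on a neighborhood of the origin, in every dimension $n$. The resulting operation commutes with direct sums and with orthogonal changes of basis.

For a word $u$, let $f^u$ be the series with coefficients $(f^u)_v=f_{uv}$. The *Hankel rank* of $f$ is the dimension of the span of all the $f^u$. We call $f$ *rational* if this dimension is finite. This agrees with the usual definition by sums, products, and inverses [Schützenberger 1961; Fliess 1974].

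We need only one consequence. If the Hankel rank is $r$, there are a row vector $\alpha$, a column vector $\beta$, and $r\times r$ matrices $A_y$ with
$$f_{y_1\cdots y_k}=\alpha A_{y_1}\cdots A_{y_k}\beta. \tag{1}$$
To see this, choose a basis of the span. Let $\alpha$ represent $f$, let $A_y$ represent the map $h\mapsto h^y$, and let $\beta$ extract the constant coefficient.

### 2.2 Minors

A *minor* is the determinant of a square submatrix of any order. We include the empty minor, which equals $1$. We use two classical facts.

1. Every minor of $PMQ+C$ is a linear combination of minors of $M$, with coefficients that depend only on $P$, $Q$, and $C$. This follows from the Cauchy–Binet formula and the Laplace expansion.
2. Let $M$ be the input-to-output matrix of a layered graph with weighted edges. A minor of $M$ is a signed sum over systems of vertex-disjoint paths from the chosen inputs to the chosen outputs. Each system contributes the product of its edge weights [Lindström 1973; Gessel and Viennot 1985].

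## 3 Notation Reference

The **bracket** $[m]$ is the set $\{1,\dots,m\}$. **Logarithms** have base 2.

The **identity** and **all-ones** matrices of order $m$ are $I_m$ and $J_m$.

The **Kronecker product** $H\otimes N$ is the block matrix whose $(i,j)$ block is $H_{ij}N$.

The **sizes** $L(M)$ and $L^\circ(M)$ refer to programs without and with solves. The circle indicates that loops are allowed.

## 4 Language

Fix the non-linear inputs of a Linear A function, evaluate its non-linear part, and inline all calls. What remains is a sequence of additions and multiplications by real constants. We measure only this residue, so precomputation is free.

### 4.1 Syntax

A *program* with input vector $x$, internal vector $z$, and output vector $y$ is a system of equations
$$z=Wz+Bx,\qquad y=Cz+Dx,$$
with real coefficients and $I-W$ invertible. It denotes the matrix
$$M=D+C(I-W)^{-1}B.$$
The program is *straight-line* if $W$ is strictly lower triangular. Otherwise some internal variables may be defined in terms of one another, and we say that it uses *solves*.

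### 4.2 Cost Model

The *size* of a program is the total number of nonzero entries in $W$, $B$, $C$, and $D$. Let $L(M)$ be the least size of a straight-line program for $M$. Let $L^\circ(M)\le L(M)$ be the least size of any program for $M$.

The quantity $L$ is the wire complexity of linear circuits. A Linear A function with $n$ outputs that performs $k$ scalar linear operations gives a straight-line program of size at most $2k+n$. Conversely, a straight-line program of size $s$ for an $n\times n$ matrix can be written in Linear A with work $O(s+n)$. For a program with solves, size measures the length of the description and need not bound the time to evaluate it.

**Lemma 4.1. The rational operations preserve size.** *The following hold for both $L$ and $L^\circ$.*

1. *Transposition and passing to a submatrix do not increase size.*
2. *The size of a sum, product, or direct sum is at most the sum of the sizes.*

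*In addition, $L^\circ(M^{-1})\le L^\circ(M)+3n$ for every invertible $n\times n$ matrix $M$.*

*Proof.* The transpose is denoted by $(W^T,C^T,B^T,D^T)$. Reversing the order of the internal variables keeps a straight-line program straight-line. For a submatrix, delete inputs and outputs. For a sum or direct sum, place the two programs side by side. For a product, turn the outputs of one program into internal variables that feed the other.

For the inverse, use internal variables $z,u$ and the equations
$$z=Wz+Bu,\qquad u=u+x-Cz-Du,\qquad y=u.$$
They have a unique solution, and in it $Mu=x$. ∎

**Definition 4.2.** An operation $\Phi$ on tuples of square matrices is *size-preserving* if there is a constant $\kappa$ such that
$$L^\circ(\Phi(M))\le\kappa\Big(n+\sum_iL^\circ(M_i)\Big)$$
for all $n$ and all $n\times n$ inputs in its domain. It is *expanding* if, for infinitely many $n$, it has $n\times n$ inputs with
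$$L(M_i)=O(n)\qquad\text{and}\qquad L^\circ(\Phi(M))=\Omega(n\log n/\log\log n).$$

In the second definition the inputs must be straight-line, while the output may use solves. An expanding operation therefore has no constant-overhead code transformation in either model.

### 4.3 Products of Minors

An entry of $M$ can have high total degree in the coefficients of a deep program. The useful fact is that, up to a common denominator, even a large minor has degree at most one in each coefficient.

**Theorem 4.3. Small programs have few independent products of minors.** *Let $t\ge1$, and let $M$ be a limit of matrices with $L^\circ\le s$. Then the products of $t$ minors of $M$ span a vector space of dimension at most $(t+1)^s$ over $\mathbb Q$.*

*Proof.* An internal variable that touches no nonzero coefficient can be deleted. Programs of size at most $s$ then have only finitely many zero patterns. By passing to a subsequence, we may assume that all the approximating matrices use the same pattern.

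Replace the nonzero coefficients of this pattern by distinct indeterminates. By the Schur complement formula, the minor with rows $\mathcal I$ and columns $\mathcal J$ is
$$\frac{1}{\det(I-W)}\,\det\begin{pmatrix}I-W&-B_{\bullet\mathcal J}\\ C_{\mathcal I\bullet}&D_{\mathcal I\mathcal J}\end{pmatrix}.$$
Each indeterminate occurs in at most one entry of the displayed matrix. The numerator is therefore an integer polynomial of degree at most one in each indeterminate.

A product of $t$ minors is thus $\det(I-W)^{-t}$ times an integer combination of a fixed set of at most $(t+1)^s$ monomials. Any $(t+1)^s+1$ such products satisfy a nontrivial rational linear relation that depends only on the pattern. The relation holds for every approximating matrix, and hence for $M$. ∎

We apply the theorem to families of matrices. A *family* $F$ is a function from a set of parameters to real matrices of a fixed shape. Let $\delta_t(F)$ be the dimension of the real span of the products of $t$ minors of $F$, regarded as functions of the parameters. Because the empty minor is allowed, $\delta_t(F)$ is nondecreasing in $t$.

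We say that $F$ *degenerates to* $G$ if $G$ is a pointwise limit of families of the form
$$\theta\mapsto P_j\,F(\pi_j(\theta))\,Q_j+C_j.$$
Here the $\pi_j$ are arbitrary maps of parameters, and the matrices $P_j,Q_j,C_j$ do not depend on $\theta$.

**Lemma 4.4. Lower bounds transfer between families.**

1. *If $F$ degenerates to $G$, then $\delta_t(G)\le\delta_t(F)$.*
2. *For every $\rho\ge1$, we have $\delta_t(I_\rho\otimes F)=\delta_{t\rho}(F)$.*
3. *Suppose that $F$ is real analytic on an open box and that $(t+1)^s<\delta_t(F)$. Then $L^\circ(F(z))>s$ for all $z$ in an open subset of the box of full measure.*

*Proof.* For Claim 1, changing parameters cannot increase $\delta_t$. Neither can the map $F\mapsto PFQ+C$, by Section 2.2. Linear independence of $k$ functions is witnessed by a nonzero $k\times k$ determinant of their values at $k$ points. If this determinant is nonzero in the limit, it is nonzero for all large $j$.

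For Claim 2, the minors of $I_\rho\otimes F$ that are not identically zero are, up to sign, products of $\rho$ minors of $F$. Every such product occurs.

For Claim 3, choose $\delta_t(F)$ linearly independent products. Each nontrivial rational combination of them is a nonzero analytic function, so it vanishes on a null set. There are countably many such combinations. At almost every $z$, the values of the chosen products are therefore independent over $\mathbb Q$. By Theorem 4.3, $F(z)$ then lies outside the closure of the set of matrices with $L^\circ\le s$. This condition is open in $z$. ∎

Claim 2 is the source of the gap. Batching multiplies by $\rho$ the number of minors of $F$ available to us, while Theorem 4.3 is still applied with the original $t$.

## 5 Batching

Running one program on $R$ vectors has an obvious implementation with $R$ times the work. Fast matrix multiplication shows that this is not always optimal. We show that a superconstant factor can nevertheless be necessary, even when the original program is already as large as all $R$ inputs together.

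We want a program of size $s$ for which products of about $R\log R$ minors span dimension $R^{\Omega(s)}$. Each such product is a product of only about $\log R$ minors of the batched matrix. Theorem 4.3 will then force size $\Omega(s\log R/\log\log R)$.

### 5.1 Details

The program moves signals across a grid by alternating horizontal and vertical steps. Convexity will single out one monomial in each of certain minors. Signs on the vertical steps will make many products of these monomials distinct.

#### 5.1.1 Parameters

For an integer $\Delta\ge1$, put
$$\ell=\left\lceil\frac{40\Delta}{\log(1+\Delta)}\right\rceil,\qquad m=\ell\Delta.$$
Given a large integer $R$, choose the largest $\Delta$ for which $m\le R$. The ratio of consecutive values of $m$ tends to $1$. Hence, for large $R$,
$$R/2\le m\le R,\qquad \Delta/\ell=\Theta(\log R),\qquad 2\ell\le\sqrt R,\qquad \Delta^2\le\tfrac1{40}R\log(1+R). \tag{2}$$
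The last two bounds follow from $\ell^2=m\ell/\Delta$ and $\Delta^2=m\Delta/\ell$.

#### 5.1.2 Signs

A *line* is a pair $(b,y)\in[\Delta]\times[m]$, consisting of a slope and a starting height. In round $h\in[\ell]$, it passes through the *cell* $(h,\,y+(h-1)b)$. Each line passes through $\ell$ cells. Each cell contains at most $\Delta$ lines, since it contains at most one of each slope.

Suppose we are given signs $\eta(b,y,h)\in\{\pm1\}$. For an assignment $\xi$ of a sign to every line, define its *load* on the cell $(h,y')$ by
$$\lambda_\xi(h,y')=\sum_{(b,y):\ y+(h-1)b=y'}\eta(b,y,h)\,\xi(b,y).$$

**Lemma 5.1.** *The signs $\eta$ can be chosen so that there are at least $2^{m\Delta/2}$ distinct load functions $\lambda_\xi$.*

*Proof.* Let $\Lambda=m\Delta$ be the number of lines, and choose the signs $\eta$ independently and uniformly. Fix $\zeta\in\{0,\pm1\}^\Lambda$ with at least $\Lambda/10$ nonzero coordinates, and define $\lambda_\zeta$ by the same formula.

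Suppose that a cell contains $j$ lines from the support of $\zeta$. Its load is a sum of $j$ independent signs, so it vanishes with probability at most $(1+j)^{-1/2}$. Since $j\le\Delta$, concavity gives
$$\log(1+j)\ge\frac j\Delta\log(1+\Delta).$$
Different cells use different signs, and their values of $j$ sum to at least $\ell\Lambda/10$. Therefore
$$\Pr[\lambda_\zeta=0]\le 2^{-\ell\Lambda\log(1+\Delta)/(20\Delta)}\le4^{-\Lambda}.$$
There are at most $3^\Lambda$ choices of $\zeta$, so some $\eta$ makes all these load functions nonzero.

Fix such an $\eta$. If $\lambda_\xi=\lambda_{\xi'}$, then taking $\zeta=(\xi-\xi')/2$ shows that $\xi$ and $\xi'$ differ in fewer than $\Lambda/10$ places. The binary entropy of $1/10$ is less than $1/2$, so a Hamming ball of that radius has at most $2^{\Lambda/2}$ points. The $2^\Lambda$ assignments thus give at least $2^{\Lambda/2}$ load functions. ∎

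#### 5.1.3 The Program

Fix signs as in Lemma 5.1, and put $\eta(b,y,\ell+1)=1$. Define
$$\tau(h,y',b)=\eta(b,y,h)\,\eta(b,y,h+1)\qquad\text{if } y=y'-(h-1)b\in[m],$$
and put $\tau(h,y',b)=1$ otherwise.

Every layer of the program has the $w=8R^2$ vertices
$$(p,y,\sigma)\in[2R]\times[2R]\times\{\pm1\}.$$
Round $h\in[\ell]$ consists of two consecutive layers of edges:

- first, *horizontal* edges $(p,y,\sigma)\to(p+a,\,y,\,\sigma)$, of length $a\in[\Delta]$;
- then, *vertical* edges $(p,y,\sigma)\to(p,\,y+b,\,\sigma\tau(h,y,b))$, of length $b\in[\Delta]$.

Edges that would leave the grid are omitted. Each edge carries its own parameter $\theta_e\in(-1,1)$. Let $N(\theta)$ be the resulting $w\times w$ matrix.

### 5.2 Formalization

**Theorem 5.2. Batching can require a superconstant increase in size.** *For every sufficiently large $R$, the family $N$ has the following properties. The implied constants are absolute.*

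1. *It is a product $N_1\cdots N_d$ of $d\le\sqrt R$ matrices of order $w=8R^2$, with at most $2Rw$ nonzero entries in total.*
2. *If $t=\lfloor\log R\rfloor$ and $\rho\ge R/3$, then $\log\delta_t(I_\rho\otimes N)=\Omega(Rw\log R)$.*
3. *Let $F$ be a real analytic family on an open box. Suppose that $F$ degenerates to $H\otimes N$, where $H$ is a constant matrix of rank at least $R/3$. Then*
$$L^\circ(F(z))=\Omega\!\left(Rw\,\frac{\log R}{\log\log R}\right)$$
*for all $z$ in an open subset of full measure.*

In particular, take $F=I_R\otimes N$, which has order $n=Rw$. One copy of $N$ has size at most $2n$. For almost every $\theta$, the batch needs size $\Omega(n\log n/\log\log n)$.

*Proof of Claim 1.* There are $d=2\ell$ layers of edges, each with at most $\Delta w$ edges. Apply (2). ∎

*Proof of Claim 2.* Give the variable $\theta_e$ a *weight* equal to the square of the length of $e$. The weight of a monomial is the sum of the weights of its factors.

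Fix $a,b\in[\Delta]$. Choose $m^2$ input vertices, one for each $(p,y)\in[m]^2$, with arbitrary signs. From each of them follow the *straight path*, whose horizontal steps all have length $a$ and whose vertical steps all have length $b$. These paths stay in the grid because $m+\ell\Delta\le2R$. They are disjoint because their $(p,y)$ coordinates differ in every layer. Consider the minor whose columns are the chosen inputs and whose rows are the endpoints of these paths.

Any system of paths that contributes to this minor has $m^2\ell$ horizontal steps. Their total length is $m^2\ell a$, because it is determined by the two sets of endpoints. By strict convexity, the sum of their squared lengths is at least $m^2\ell a^2$, with equality only if every length is $a$. The same argument applies to the vertical steps. The lowest-weight part of the minor is therefore a single monomial with coefficient $\pm1$: the product of the variables on the straight paths.

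Now choose a sign assignment $\xi_{a,p}$ on the lines for each $(a,p)\in[\Delta]\times[m]$. For each $(a,b)$, take the minor above with the inputs
$$\big(p,\ y,\ \eta(b,y,1)\,\xi_{a,p}(b,y)\big),\qquad (p,y)\in[m]^2.$$
Multiply these $\Delta^2$ minors. The lowest-weight part of the product is again a single monomial. The exponent of $\theta_e$ in it counts the chosen straight paths through $e$.

By the definition of $\tau$, the straight path indexed by $(a,b,p,y)$ begins round $h$ at
$$\big(p+(h-1)a,\ \ y+(h-1)b,\ \ \eta(b,y,h)\,\xi_{a,p}(b,y)\big).$$
Consider the two horizontal edges of length $a$ that leave the vertices $(p+(h-1)a,\,y',\,\pm1)$ in round $h$. Only paths with this $a$ and this starting coordinate $p$ can use them. The exponent of the positive edge minus the exponent of the negative edge is thus exactly $\lambda_{\xi_{a,p}}(h,y')$.

So the monomial determines the load function of every $\xi_{a,p}$. By Lemma 5.1, we obtain at least $(2^{m\Delta/2})^{m\Delta}$ different monomials. Polynomials whose lowest-weight parts are different monomials are linearly independent: in a nontrivial combination, the terms of least weight cannot cancel. Hence, by (2),
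$$\log\delta_{\Delta^2}(N)\ge\frac{m^2\Delta^2}{2}=\frac{m^3}{2}\cdot\frac\Delta\ell=\Omega(R^3\log R).$$
Finally, (2) gives $t\rho\ge\Delta^2$ for large $R$. The claim follows from Lemma 4.4(2). ∎

*Proof of Claim 3.* Let $\rho$ be the rank of $H$, and choose $P,Q$ with $PHQ=I_\rho$. Multiplying by $P\otimes I_w$ and $Q\otimes I_w$ turns $H\otimes N$ into $I_\rho\otimes N$. Lemma 4.4(1) and Claim 2 give $\log\delta_t(F)=\Omega(Rw\log R)$. Now apply Lemma 4.4(3), using $\log(t+1)=O(\log\log R)$. ∎

## 6 Power Series

A rational series is a finite automaton, and each state of the automaton needs one copy of each input program. An irrational series has no finite automaton. We show that this forces it to produce many copies of part of its input.

### 6.1 Details

We arrange blocks along a path and place the factors of $N$ on consecutive edges near the middle. A shortest walk from a block on the left to a block on the right passes through $N$ exactly once. The series then multiplies $N$ by a scalar that depends on the two endpoints. We need the matrix of these scalars to have rank proportional to the length of the path.

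For each $j\in\mathbb Z$, let $x_j=(x_j[y])_{y\in\mathcal A}$ be a vector of indeterminates. For $i<k$, define
$$T_{ik}=\sum_{y_{i+1},\dots,y_k\in\mathcal A}f_{y_{i+1}\cdots y_k}\;x_{i+1}[y_{i+1}]\cdots x_k[y_k].$$
Let $\mathbb K$ be the field of real rational functions in all the indeterminates. The substitution $x_j\mapsto x_{j-1}$ is an automorphism of $\mathbb K$, which we call the *shift*. It sends $T_{ik}$ to $T_{i-1,k-1}$.

**Lemma 6.1.** *Suppose that $f$ is not rational. For infinitely many $R$, the indeterminates can be given real values such that*
$$\operatorname{rank}\,(T_{ik})_{-R<i\le0,\ 1\le k\le R}\ \ge\ R/2.$$

*Proof.* We first show that the infinite matrix $T=(T_{ik})_{i\le0,\,k\ge1}$ has infinite rank over $\mathbb K$.

Let $E_j$ be the real span of the series $f^u$ with $|u|\le j$, and put $E_{-1}=0$. If $E_j=E_{j-1}$, then the identity $f^{uy}=(f^u)^y$ gives $E_{j+1}=E_j$, and the Hankel rank is finite. So every inclusion $E_{j-1}\subset E_j$ is strict.

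Let $\mathbb K_-$ be the subfield generated by the $x_j$ with $j\le0$. For $j\ge0$, define a series with coefficients in $\mathbb K_-$ by
$$h_j=\sum_{u=u_1\cdots u_j}x_{1-j}[u_1]\cdots x_0[u_j]\;f^u.$$
Take a nonzero real linear functional on $E_j$ that vanishes on $E_{j-1}$. Its $\mathbb K_-$-linear extension vanishes on $h_0,\dots,h_{j-1}$ and sends $h_j$ to a nonzero polynomial. The $h_j$ are therefore linearly independent over $\mathbb K_-$.

Call the least length of a word with nonzero coefficient the *order* of a series. There are finitely many words of each length, so the span of the $h_j$ contains nonzero series of arbitrarily large order.

The entry $T_{-j,k}$ is obtained from the length-$k$ part of $h_j$ by replacing each word $v_1\cdots v_k$ with $x_1[v_1]\cdots x_k[v_k]$. These monomials are independent over $\mathbb K_-$. A combination of the $h_j$ of order $k\ge1$ thus gives a combination of rows of $T$ whose first nonzero entry is in column $k$. This happens for infinitely many $k$, so $T$ has infinite rank.

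We now locate a large part of this rank in a small corner. Fix any $r\ge1$. The $r+1$ rows $0,-1,\dots,-r$ are dependent on the first $r$ columns. So there are $c_0,\dots,c_r\in\mathbb K$, not all zero, such that
$$\sum_{i=0}^rc_i\,T_{-i,k}=0 \tag{3}$$
for $1\le k\le r$.

Suppose that (3) held for every $k\ge1$, and let $i_*$ be the largest index with $c_{i_*}\ne0$. Shifting $j$ times would express row $-i_*-j$ of $T$ in terms of rows with larger indices. By induction on $j$, the rank of $T$ would be at most $i_*$, a contradiction.

Hence there is a first column $b>r$ at which (3) fails. For $0\le j<b$, shifting $j$ times gives a combination of the rows $-j,\dots,-j-r$ of $T$ whose first nonzero entry is in column $b-j$. These $b$ combinations are independent on the columns $1,\dots,b$. They use only rows with index greater than $-2b$.

Put $R=2b$. The matrix in the statement has a nonzero minor of order $b$. This minor is a real polynomial, so it stays nonzero at some real point. Since $r$ was arbitrary, so large a rank occurs for infinitely many $R$. ∎

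### 6.2 Formalization

**Theorem 6.2. A convergent series is either rational and size-preserving near the origin, or expanding.** *Let $f$ be a convergent series.*

1. *If $f$ has finite Hankel rank $r$, it is size-preserving on inputs whose operator norms are below a constant depending only on $f$. The output program uses $r$ copies of each input program, $r$ copies of its transpose, and one additional solve.*
2. *If $f$ is a polynomial, then $L(f(M))=O\big(n+\sum_iL(M_i)\big)$ for all inputs.*
3. *If $f$ is not rational, then for infinitely many $n$ there are $n\times n$ matrices $M_1,\dots,M_g$, of arbitrarily small norm and with at most $4n$ nonzero entries each, such that*
$$L^\circ(f(M))=\Omega(n\log n/\log\log n).$$
*If $g=1$ and $f$ does not involve $X_1^T$, the input can be taken symmetric.*

Claims 1 and 3 together say that, for these operations, access to the text of the input programs does not help to achieve constant overhead with solves. If it can be achieved at all, it can be achieved by one fixed diagram that treats the inputs and their transposes as black boxes.

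*Proof of Claims 1 and 2.* Take the representation (1). If $\sum_y\|A_y\|\,\|M_y\|<1$, summing a geometric series gives
$$f(M)=(\alpha\otimes I_n)\Big(I_{rn}-\sum_{y\in\mathcal A}(A_y\otimes I_n)(I_r\otimes M_y)\Big)^{-1}(\beta\otimes I_n). \tag{4}$$
Claim 1 follows from Lemma 4.1. A polynomial needs only a fixed number of sums, products, and transposes, which gives Claim 2. ∎

*Proof of Claim 3.* Take a large $R$ and real vectors $x_j$ from Lemma 6.1. Take $N=N_1\cdots N_d$ from Theorem 5.2. Put $G_j=N_j$ for $1\le j\le d$, and $G_j=I_w$ otherwise.

We use blocks of order $w$, indexed by $-R+1,\dots,R$, so that $n=2Rw$. For each letter $y$, let $P_y$ have the block $x_j[y]\,G_j$ in position $(j-1,j)$ for $-R+2\le j\le R$, and zeros elsewhere. Set
$$M_i(\theta,\varepsilon)=\varepsilon\big(P_{X_i}+(P_{X_i^T})^T\big).$$
Each $P_y$ has at most $2Rw$ nonzero entries from the identity blocks and at most $2Rw$ from the $N_j$. So each $M_i$ has at most $4n$ nonzero entries.

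For every letter $y$, including the transposed letters, $M_y$ agrees with $\varepsilon P_y$ on the block superdiagonal. Its other nonzero blocks lie on the block subdiagonal.

Let $i\le0$ and $k\ge d$. A word of length less than $k-i$ contributes nothing to block $(i,k)$ of $f(M)$. A word of length exactly $k-i$ contributes only through superdiagonal blocks. Since $G_{i+1}\cdots G_k=N$, we get
$$f(M)_{ik}=\varepsilon^{k-i}\big(T_{ik}\,N+O(\varepsilon)\big).$$

For any sufficiently small $\varepsilon_0>0$, the family $F(\theta,\varepsilon)=f(M(\theta,\varepsilon))$ is analytic on the box where $|\theta_e|<1$ and $0<\varepsilon<\varepsilon_0$. Keep the block rows $i\le0$ and the block columns $k\ge d$. Scale row $i$ by $\varepsilon^{i}$ and column $k$ by $\varepsilon^{-k}$, and let $\varepsilon\to0$. This is a degeneration of $F$ to $H\otimes N$, where
$$H=(T_{ik})_{-R<i\le0,\ d\le k\le R},\qquad \operatorname{rank}H\ge R/2-\sqrt R\ge R/3.$$
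Theorem 5.2(3) gives the lower bound, since $n=2Rw=16R^3$. Shrinking $\varepsilon_0$ makes the norms as small as desired.

If $g=1$ and $f$ does not involve $X_1^T$, then $T$ does not depend on the values $x_j[X_1^T]$. Setting them equal to $x_j[X_1]$ makes $M_1$ symmetric. ∎

**Corollary 6.3.** *Let $\varphi$ be real analytic near $x_0\in\mathbb R$, and suppose that its Taylor series there is not that of a rational function. For infinitely many $n$, there are symmetric $n\times n$ matrices $A$, arbitrarily close to $x_0I$ and with at most $5n$ nonzero entries, such that*
$$L^\circ(\varphi(A))=\Omega(n\log n/\log\log n).$$
*This covers $e^A$, and it covers $\ln A$, $A^{1/2}$, and $A^{-1/2}$ for positive definite $A$. Without the symmetry condition, the same conclusion holds for the polar factor $A(A^TA)^{-1/2}$ near $I$.*

*Proof.* If the Taylor series of $\varphi$ had finite Hankel rank, formula (4) with $n=1$ would make it a rational function. Apply Claim 3 and add $x_0I$ to the input.

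The polar factor of $I+X$ is the convergent series $(1+X)(1+X+X^T+X^TX)^{-1/2}$. At $X=\left(\begin{smallmatrix}0&x\\-x&0\end{smallmatrix}\right)$, its diagonal entries equal $(1+x^2)^{-1/2}$. By (4), the series is not rational. ∎

## 7 Other Operations

The batching theorem also applies to operations that are not power series. In each case below we build an input that contains only one or two copies of $N$. The basic example is
$$J_R\otimes N=(\mathbf 1\otimes I_w)\,N\,(\mathbf 1^T\otimes I_w),$$
where $\mathbf 1$ is the all-ones vector. Its straight-line size is $O(Rw)$. The same holds with any rank-one matrix of order $O(R)$ in place of $J_R$.

### 7.1 Arbitrary Functions of Eigenvalues

Let $S\subseteq\mathbb R$ be infinite, and let $\varphi:S\to\mathbb R$ be any function. For a diagonalizable matrix $M$ with eigenvalues in $S$, define $\varphi(M)$ by applying $\varphi$ to the eigenvalues. We assume no continuity of $\varphi$, and $M$ need not be symmetric.

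**Theorem 7.1. Size-preserving spectral functions are rational outside a finite set.** *The operation $M\mapsto\varphi(M)$ is size-preserving if $\varphi$ agrees with a rational function at all but finitely many points of $S$. Otherwise it is expanding.*

For example, the matrix sign function and the matrix absolute value are expanding.

*Proof.* Given distinct points $a_1,\dots,a_R,b_1,\dots,b_R\in S$, form the *Loewner matrix*
$$H_{ij}=\frac{\varphi(a_i)-\varphi(b_j)}{a_i-b_j}.$$
Put $A=\operatorname{diag}(a_i)\otimes I_w$, $B=\operatorname{diag}(b_j)\otimes I_w$, and $Z=\big(\tfrac1{a_i-b_j}\big)_{ij}\otimes N$. Then
$$M=\begin{pmatrix}A&J_R\otimes N\\0&B\end{pmatrix}=\begin{pmatrix}I&-Z\\0&I\end{pmatrix}\begin{pmatrix}A&0\\0&B\end{pmatrix}\begin{pmatrix}I&Z\\0&I\end{pmatrix}$$
is diagonalizable, has order $2Rw$, and satisfies $L(M)=O(Rw)$. The family $\varphi(M)$ is polynomial in $\theta$. Its upper right block is $\varphi(A)Z-Z\varphi(B)=H\otimes N$. If the Loewner matrices have unbounded rank, we can choose $H$ nonsingular for every $R$, and Theorem 5.2 shows that $\varphi$ is expanding.

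Suppose instead that their largest rank is $r$. Fix a nonsingular Loewner matrix of order $r$ and a further point $b_0\in S$. For any other $a\in S$, adding a row for $a$ and a column for $b_0$ gives a singular matrix. Expansion along the new row yields
$$\sum_{j=0}^rc_j\,\frac{\varphi(a)-\varphi(b_j)}{a-b_j}=0,$$
where the $c_j$ do not depend on $a$ and $c_0\ne0$. This determines $\varphi(a)$ as a rational function of $a$, except at the chosen points and at the finitely many zeros of $\sum_jc_j/(a-b_j)$.

It remains to prove the upper bound. Suppose that $\varphi$ equals a rational function $\psi$ on $S\setminus E$, where $E\subset S$ is finite and contains the poles of $\psi$ in $S$. For $\lambda\in E$, we first build the spectral projector $\Pi_\lambda$ of an input $M$.

Permute the rows and columns of $M-\lambda I$ so that its upper left block $Y_{11}$ is a nonsingular submatrix of the largest possible order. After undoing the permutations, the matrices
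$$U=\begin{pmatrix}-Y_{11}^{-1}Y_{12}\\ I\end{pmatrix},\qquad V=\begin{pmatrix}-Y_{21}Y_{11}^{-1}& I\end{pmatrix}$$
give bases of the right and left kernels. Since $M$ is diagonalizable, $VU$ is invertible and $\Pi_\lambda=U(VU)^{-1}V$. If $\lambda$ is not an eigenvalue, then $\Pi_\lambda=0$.

Choose $\mu\in S\setminus E$. Then
$$\varphi(M)=\psi\Big(M+\sum_{\lambda\in E}(\mu-\lambda)\Pi_\lambda\Big)+\sum_{\lambda\in E}\big(\varphi(\lambda)-\psi(\mu)\big)\Pi_\lambda.$$
This uses a bounded number of the operations in Lemma 4.1. ∎

### 7.2 Operations That Depend on a Basis

The *partial transpose* of a square array of blocks moves block $(i,j)$ to position $(j,i)$ without transposing the block itself. The number of blocks may grow with $n$.

**Theorem 7.2. Non-affine entrywise maps, partial transposition, and triangular factorizations are expanding.**

1. *Let $\varphi$ be real analytic on a connected open subset of $\mathbb R^g$. Applying $\varphi$ entrywise to $g$ matrices is size-preserving if $\varphi$ is affine, and expanding otherwise. In particular, the Hadamard product and the entrywise square are expanding.*
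2. *Partial transposition is expanding.*
3. *Taking the lower triangular part is expanding. So is taking any one factor of the unpivoted LU, Cholesky, or QR factorization, even on positive definite inputs arbitrarily close to $I$.*

Claim 2 shows that the transposition principle fails for a close relative of transposition, even though that relative also just rearranges entries.

*Proof of Claim 1.* An affine $\varphi$ produces a linear combination of the inputs and $J_n$, so Lemma 4.1 applies. No solve is needed.

Otherwise there are points $a,b$ in the domain and a vector $v$ with $\nabla\varphi(a)\cdot v\ne\nabla\varphi(b)\cdot v$. Take $n=Rw$ and the inputs
$$M_i=b_iJ_n+(a_i-b_i)(I_R\otimes J_w)+\varepsilon v_i(J_R\otimes N),$$
each of straight-line size $O(n)$. For small $\varepsilon$, the output is analytic in $(\theta,\varepsilon)$ and equals
$$F_0+\varepsilon\,(H\otimes N)+O(\varepsilon^2).$$
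Here $F_0$ is constant, and $H$ has $\nabla\varphi(a)\cdot v$ on its diagonal and $\nabla\varphi(b)\cdot v$ elsewhere. Thus $H$ is a nonzero multiple of $I_R$ plus a matrix of rank at most one, and it has rank at least $R-1$. Subtract $F_0$, divide by $\varepsilon$, let $\varepsilon\to0$, and apply Theorem 5.2. ∎

*Proof of Claim 2.* Let $q=\lfloor\sqrt R\rfloor$, and let $E_{ij}$ be the matrix units of order $q$. The matrix $\sum_{i,j}E_{ij}\otimes E_{ij}$ has rank one. So the input
$$\sum_{i,j}E_{ij}\otimes E_{ij}\otimes N,$$
of order $n=q^2w$, has straight-line size $O(n)$. Regard it as a $q\times q$ array of blocks. Its partial transpose is $H\otimes N$, where $H=\sum_{i,j}E_{ji}\otimes E_{ij}$. This is a permutation matrix of order $q^2\ge R/3$, so Theorem 5.2 applies. ∎

*Proof of Claim 3.* Let $e,o\in\mathbb R^{2R}$ be the indicator vectors of the even and odd indices. The symmetric matrix
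$$K=(eo^T)\otimes N+(oe^T)\otimes N^T$$
has order $n=2Rw$, zero diagonal blocks, and straight-line size $O(n)$. Write $K=K_-+K_-^T$, where $K_-$ is strictly lower triangular.

Restrict to the even block rows and the odd block columns. Then $K_-$ becomes $H\otimes N$, where $H_{ij}=1$ for $i\ge j$ and $H_{ij}=0$ otherwise. Likewise, $K_-^T$ becomes $(J_R-H)\otimes N$. Since $H$ is invertible, Theorem 5.2 settles the triangular part.

For the factorizations, take the input $I+\varepsilon K$ with $\varepsilon$ small. We use the usual normalizations: a unit diagonal for the lower LU factor, and a positive diagonal for the triangular Cholesky and QR factors. The factors are analytic near $I$. Comparing first-order terms gives the following.

| Factor | Coefficient of $\varepsilon$ | After restriction |
|---|---|---|
| lower LU factor; Cholesky factor | $K_-$ | $H\otimes N$ |
| upper LU factor | $K_-^T$ | $(J_R-H)\otimes N$ |
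| orthogonal QR factor | $K_--K_-^T$ | $(2H-J_R)\otimes N$ |
| triangular QR factor | $2K_-^T$ | $2(J_R-H)\otimes N$ |

In every row, the matrix multiplying $N$ has rank at least $R-1$. Subtract $I$, divide by $\varepsilon$, let $\varepsilon\to0$, and apply Theorem 5.2. ∎

## 8 Related Work

The question comes from the discussion of sparse matrix algorithms in Radul et al. [2023]. The transposition principle is much older; see Bürgisser et al. [1997] and Bostan et al. [2003]. Dao et al. [2020] also treat linear circuits as a general format for structured matrices, and record positive closure properties. We know of no earlier superconstant gap against unrestricted linear circuits for the matrix exponential, the square root, the Hadamard product, or the factorizations above.

The closest earlier technique is that of Shoup and Smolensky [1996]. They bound circuit size by the dimension, over a subfield, of the span of products of matrix *entries*. Theorem 4.3 follows their plan with minors in place of entries. Their count of monomials grows with the depth of the circuit. Ours does not, because a single minor can involve many entries while remaining multilinear in the coefficients. Kumar and Volk [2019] develop the entrywise measure for bounded-depth circuits, and Narayanan [2026] derives related bounds from the growth of sumsets. Morgenstern [1973] uses determinants to obtain bounds at any depth, but requires bounded coefficients. Lokam [2009] surveys this area.

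The hard program combines several familiar ideas. Convexity forces paths to be straight, as in the construction of Behrend [1946]. Alternating two directions so that many unique paths share their edges comes from Hesse [2003]. Lemma 5.1 adapts the probabilistic coin-weighing argument of Erdős and Rényi [1963], and its signs define a 2-lift in the sense of Bilu and Linial [2006].

Rational series and their realizations are due to Schützenberger [1961] and Fliess [1974]. Evaluating a noncommutative polynomial on superdiagonal matrices with fresh variables is a standard device in identity testing [Forbes and Shpilka 2013]. The shift in Lemma 6.1 extends the usual proof of Kronecker's theorem on Hankel matrices. The connection between Loewner rank and rational interpolation is also classical [Löwner 1934; Antoulas and Anderson 1986]. Our contribution is to turn these ranks into lower bounds on program size.

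Finally, a separate literature counts calls to a matrix–vector oracle. Recent examples are Dereziński et al. [2026] on linear systems and Halikias et al. [2026] on the role of the transpose. Those bounds concern algorithms that cannot see how the matrix is implemented. In our setting the matrix is completely known.

## 9 Discussion and Future Work

**Inversion.** We do not know whether $L(M^{-1})=O(L(M)+n)$. If it is, then (4) makes every rational series cheap in Linear A itself, and Theorem 6.2 becomes a complete classification for that language too. Theorem 4.3 cannot refute this bound, because it holds equally for programs with solves. A separation needs an argument that uses acyclicity.

**Larger gaps.** We expect several of our operations to need far more than $n\log n$ operations. For batching, the present invariant is close to its limit. If $N$ is a layered program with $s$ parameters, then $\delta_t(I_R\otimes N)\le(tR+1)^s$, so the method certifies at most $O(s\log R)$.

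**Precision.** Our results concern exact computation, and the constants are far too large to matter at practical sizes. The hard outputs are not limits of smaller programs, so the bounds persist at sufficiently high accuracy. For the same reason, the hard inputs in Theorem 6.2 can be given rational entries. We do not bound the accuracy or the bit lengths involved, and we do not exclude fast approximation at ordinary precision.

**Untyped programs.** Over an infinite field, an arithmetic circuit that computes a linear map can be converted to a linear circuit with constant overhead [Bürgisser et al. 1997, Theorem 13.1]. Allowing the output program to multiply or divide its linear variables would therefore not avoid the lower bounds.

## 10 Conclusion

Among convergent power series in matrices and their transposes, the rational ones are exactly those that preserve the size of programs with solves near the origin. Every other such series can turn sparse inputs into a matrix that needs size $\Omega(n\log n/\log\log n)$. Hadamard products, partial transposition, and triangular factorizations can cause the same growth on inputs with linear-size programs.

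The obstruction is the same in every case. Transposition needs only one copy of the given program. Each expanding operation above can be made to produce an unbounded number of copies, and no amount of precomputation merges those copies at constant overhead.
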